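# Efficient Estimation of Average Treatment Effect on the Treated with a Binary Shadow Variable: A Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under endogenous treatment assignment, a shadow variable identifies the average treatment effect on the treated (ATT) if it is complete for the untreated outcome. A categorical variable is never complete for a continuous outcome. We ask whether the outcomes of the treated can replace both completeness and the parametric assignment model used for efficient estimation. Under rank similarity they can, and one binary shadow variable suffices. We derive the semiparametric efficiency bound, which is governed by the Fisher information that the shadow variable carries about the untreated outcome. Our main result determines when this bound is attainable. With $d$ continuous covariates and Hölder smoothness $s>1$, a uniformly efficient estimator exists if and only if $s>(d+5)/4$. Below this value, no estimator is uniformly root-$n$ consistent.

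***Keywords:*** Causal inference, shadow variable, rank similarity, semiparametric efficiency, minimax lower bound

## 1 Introduction

The average treatment effect on the treated (ATT) compares what happened to treated subjects with what would have happened to them without treatment. The second quantity is hard to learn when the treatment $T$ depends on the untreated outcome $Y_0$ even after adjustment for covariates $U$. Ghosh et al. (2023) approach this problem through a shadow variable (SV), a variable $Z$ that is associated with $Y_0$ and independent of $T$ given $(Y_0,U)$. They identify the ATT when $Z$ is complete for $Y_0$. Since the identifying integral equation is ill-posed, they develop efficient estimation under a parametric model for treatment assignment.

Completeness is demanding. The SVs in their lung cancer study are two binary variables, which can be complete for a binary outcome but not for a continuous one. Completeness or the solvability of an integral equation also underlies the nonparametric theory of SVs (D'Haultfœuille, 2010; Miao et al., 2024) and of single proxies (Park et al., 2024; Xu and Gretton, 2023). Li et al. (2023) found the weakest condition under which an SV alone identifies a mean, and Bennett et al. (2022) give general inference methods for such functionals. For a binary SV, however, that weakest condition requires $\mathrm{pr}(Z=1\mid Y_0,U)$ to be exactly affine in $Y_0$. Even a logistic relationship is excluded.

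These arguments do not use the treated outcomes $Y_1$ to learn about $Y_0$. In this paper, we ask how accurately the ATT can be estimated if they are used. Some link between $Y_1$ and $Y_0$ is then unavoidable. The closest earlier work is the control outcome calibration of Tchetgen Tchetgen (2014), which for continuous outcomes takes the link to be a constant additive effect. We allow an unknown monotone transformation that varies with the covariates, and require it to hold only in distribution among the treated. This is a version of the rank similarity of Chernozhukov and Hansen (2005), and a nonparametric structural distribution model in the sense of Robins (see Vansteelandt and Joffe, 2014). The integral equation is thereby replaced by the alignment of two observable regression curves, as in curve registration (Kneip and Gasser, 1992).

We make three contributions. First, after a short identification argument, we derive the tangent space and the efficiency bound without a parametric assignment model. The contribution of the SV to the bound is a weighted average of Cramér–Rao bounds. Second, we construct an estimator that attains the bound whenever $s>(d+5)/4$. The usual first-order analysis needs $s>(d+3)/2$. Third, we prove that the condition $s>(d+5)/4$ is necessary.

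Our estimator uses the ideas of second-order bias correction (Robins et al., 2008) and double cross-fitting (Newey and Robins, 2018). Our lower bound uses random-sign mixtures, as in Birgé and Massart (1995) and Robins et al. (2009). Their theorems do not cover the present parameter, which evaluates the inverse of one unknown regression function at another. To our knowledge, neither its efficiency bound nor its smoothness threshold has been published.

Section 2 sets out the model and treats identification. Section 3 derives the efficient influence function and two estimators. Section 4 gives their implementation and the main theorems. All proofs are in the Appendix.

## 2 Preliminaries

We observe $n$ independent copies of $W=(T,Y,U,Z)$, where $T\in\{0,1\}$ and $Y=TY_1+(1-T)Y_0$. The covariates $U$ lie in $[0,1]^d$, $d\ge0$, and the SV $Z$ lies in $\{1,\dots,k\}$, $k\ge2$. Put $D=d+1$ and $p=\mathrm{pr}(T=1)$. The target is
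$$\Delta=\mathrm E(Y_1-Y_0\mid T=1).$$
Throughout, $(Y_0,U)$ has a positive density on $[0,1]^D$, and so does $(Y_1,U)$ given $T=1$. Define probability vectors $\mathbf h$ and $\mathbf h^{\rm tr}$ by
$$h_z(y,u)=\mathrm{pr}(Z=z\mid Y_0=y,U=u),\qquad h^{\rm tr}_z(y,u)=\mathrm{pr}(Z=z\mid Y=y,U=u,T=1).$$
We assume that $\mathbf h$ is continuous in $y$.

### 2.1 Identification

We impose two conditions.

(i) *Exclusion restriction:*
$$\mathrm{pr}(T=1\mid Y_0,U,Z)=\pi(Y_0,U)\in(0,1).\tag{2.1}$$

(ii) *Rank similarity among the treated:* there is a measurable $\gamma(y,u)$, which for each $u$ is an increasing bijection of $[0,1]$, such that
$$\{\gamma(Y_1,U),U,Z\}\ \text{ and }\ (Y_0,U,Z)\ \text{ have the same law given } T=1.\tag{2.2}$$

Condition (2.1) is the SV assumption of Ghosh et al. (2023). Condition (2.2) takes the place of their completeness condition. It says that the quantile–quantile map from $Y_1$ to $Y_0$ among the treated may depend on $U$ but not on $Z$. This is a substantive restriction. Both conditions survive any grouping of the values of $Z$, so our estimators also apply to a continuous SV after discretization.

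**Example 1** (Selection on gains). Let $Y_1=m(Y_0,U)$, where $m(\cdot,u)$ is an unknown increasing bijection. Let $T=1\{Y_1-Y_0>C\}$, where the cost $C$ has full conditional support and is independent of $Z$ given $(Y_0,U)$. Then (2.1) and (2.2) hold, with $\gamma(\cdot,u)=m^{-1}(\cdot,u)$.

By (2.1), $\mathbf h$ is the regression of $Z$ on $(Y,U)$ among the controls. Together with (2.2), this gives
$$\mathbf h^{\rm tr}(y,u)=\mathbf h\{\gamma(y,u),u\},\qquad \Delta=\mathrm E\{Y-\gamma(Y,U)\mid T=1\}.\tag{2.3}$$
The two arms therefore trace the same curve in the probability simplex at different speeds.

**Lemma 1.** *Under (2.1) and (2.2), $\Delta$ is identified if and only if, for almost every $u$, the curve $\mathbf h(\cdot,u)$ is not constant on any nondegenerate interval. In that case $\gamma$ and $\pi$ are also identified.*

Suppose that $k=2$ and $h_1(\cdot,u)$ is strictly monotone. Then
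$$\Delta=\mathrm E\big[Y-h_1^{-1}\{h_1^{\rm tr}(Y,U),U\}\mid T=1\big],\tag{2.4}$$
where the inverse is taken in the first argument. This resembles the changes-in-changes formula of Athey and Imbens (2006), with regression functions in place of distribution functions.

**Remark 1.** Formula (2.4) has some protection against failure of (2.2). Assume only (2.1), and suppose that $Y^\dagger=h_1^{-1}\{h_1^{\rm tr}(Y,U),U\}$ is well defined. Given $U$ and $T=1$, both $h_1(Y^\dagger,U)$ and $h_1(Y_0,U)$ have mean $\mathrm{pr}(Z=1\mid U,T=1)$. Hence the error in (2.4) is at most $2\mathrm E\{\nu(U)\mid T=1\}$, where
$$\nu(u)=\inf_{\beta_0,\beta_1}\sup_y|y-\beta_0-\beta_1h_1(y,u)|.$$
The case $\nu=0$ is the identification condition of Li et al. (2023). Thus (2.4) remains correct when the SV alone identifies the ATT.

## 3 Estimation

Write $v=(y,u)$. A dot, or $\partial$, denotes differentiation in $y$. For $t=m+\alpha$ with integer $m\geq0$ and $\alpha\in(0,1]$, let $\|\cdot\|_{[t]}$ be the Hölder $C^{m,\alpha}$ norm on $[0,1]^D$. Let $f_t(v)$ be $\mathrm{pr}(T=t)$ times the density of $(Y,U)$ given $T=t$. By (2.3), one observation has likelihood
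$$\big[f_1(y,u)\,h_z\{\gamma(y,u),u\}\big]^t\,\{f_0(y,u)\,h_z(y,u)\}^{1-t}.\tag{3.1}$$

**Assumption 1.** For constants $s>1$ and $L<\infty$, the norms $\|h_z\|_{[s]}$, $\|\gamma\|_{[s]}$ and $\|f_t\|_{[s-1]}$ are at most $L$. The functions $h_z$, $\dot\gamma$, $f_t$ and $I=\sum_z\dot h_z^2/h_z$ are at least $1/L$.

Let $\mathcal P(s,L)$ be the set of laws (3.1) that satisfy Assumption 1. Each of them comes from a causal model obeying (2.1) and (2.2): take $Y_0=\gamma(Y_1,U)$ for every subject. The function $I$ is the Fisher information of $Z$ when $y$ is regarded as a parameter. Its lower bound is the relevance condition for the SV. Table 1 collects further notation.

**Table 1.** Notation

| Symbol | Definition |
|---|---|
| $V,\ V^*$ | $(Y,U)$ and $(Y^*,U)$, where $Y^*=T\gamma(V)+(1-T)Y$ |
| $g$ | subdensity of $V^*$ on $\{T=1\}$, so that $g\{\gamma(v),u\}\,\dot\gamma(v)=f_1(v)$ |
| $r$ | $g/f_0=\pi/(1-\pi)$ |
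| $\omega$ | $T-(1-T)\,r(V^*)$ |
| $\mathbf a,\ A$ | $a_z=\dot h_z/(h_zI)$ and $A=a_Z(V^*)$ |
| $\kappa$ | $\mathbf a^{\rm T}\ddot{\mathbf h}/2$ if $s>2$, and $0$ if $s\le2$ |

The vector $(T,V^*,Z)$ has the same law as $(T,Y_0,U,Z)$. Direct calculation gives
$$\mathbf a^{\rm T}\mathbf h=0,\quad \mathbf a^{\rm T}\dot{\mathbf h}=1,\quad \sum_za_z^2h_z=\frac1I,\quad \mathrm E(\omega\mid V^*,Z)=0,\quad \mathrm E(\omega^2\mid V^*,Z)=r(V^*).\tag{3.2}$$

### 3.1 The Efficient Influence Function

Let $\mathcal H$ be the Hilbert space of mean-zero, square-integrable functions of $W$. Tangent spaces and efficiency are understood as in Bickel et al. (1993), in the model $\bigcup_L\mathcal P(s,L)$.

**Proposition 1.** *There is an orthogonal decomposition $\mathcal H=\Lambda_1\oplus\Lambda_2\oplus\Lambda_3\oplus\Lambda^\perp$, where*
$$\begin{aligned}
\Lambda_1&=\{b(T,V^*):\mathrm E\,b=0\}, & \Lambda_2&=\{c_Z(V^*):\mathbf c^{\rm T}\mathbf h=0\},\\
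\Lambda_3&=\{\omega\, q(V^*)A\}, & \Lambda^\perp&=\{\omega\, c_Z(V^*):\mathbf c^{\rm T}\mathbf h=\mathbf c^{\rm T}\dot{\mathbf h}=0\}.
\end{aligned}$$
*The tangent space is $\Lambda_1\oplus\Lambda_2\oplus\Lambda_3$.*

For $k=2$ we have $\Lambda^\perp=\{0\}$. Each further category of $Z$ adds an overidentifying restriction at every $v$.

**Proposition 2.** *The efficient influence function of $\Delta$ is*
$$\phi_{\rm eff}(W)=p^{-1}\{T(Y-Y^*-\Delta)-\omega A\},\tag{3.3}$$
*and the efficiency bound is*
$$\sigma^2=\frac1p\,\mathrm{var}\{Y-\gamma(Y,U)\mid T=1\}+\frac1{p^2}\,\mathrm E\left[\frac{\pi(Y_0,U)}{1-\pi(Y_0,U)}\cdot\frac1{I(Y_0,U)}\right].\tag{3.4}$$

**Remark 2.** Without (2.2), root-$n$ estimation needs a function $\beta_Z(U)$ with $\mathrm E\{\beta_Z(U)\mid Y_0,U\}=Y_0$ (Li et al., 2023). This is an unbiased estimator of $Y_0$ from a single draw of $Z$, and it usually does not exist. In (3.3) its place is taken by $Y^*+A$, the best *locally* unbiased estimator, which exists whenever $I>0$. Local unbiasedness suffices because the treated outcome indicates where to localize. When $\beta$ does exist, the Cramér–Rao inequality gives $\mathrm{var}\{\beta_Z(U)\mid Y_0,U\}\ge 1/I$.

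### 3.2 A Simple Estimator for $\Delta$

Let $\hat{\mathbf h},\hat\gamma,\hat f_0,\hat f_1$ be pilot estimates from an independent sample. Hats denote the plug-in versions of the quantities in Table 1. In particular,
$$\hat Y=T\hat\gamma(V)+(1-T)Y,\qquad \hat V=(\hat Y,U),\qquad \hat A=\hat a_Z(\hat V).$$
Equation (3.3) suggests
$$\hat\Delta_{\rm alt}=\sum_{i=1}^n\{T_i(Y_i-\hat Y_i)-\hat\omega_i\hat A_i\}\Big/\sum_{i=1}^nT_i.$$

Appendix D shows that the bias of the averaged numerator has three leading terms, up to sign:
$$B_1=\int\bar g\,e\,\hat{\mathbf a}^{\rm T}\dot{\boldsymbol\epsilon},\qquad B_2=\int\xi\,\hat{\mathbf a}^{\rm T}\boldsymbol\epsilon,\qquad B_3=\int\bar g\,\hat\kappa\,e^2.\tag{3.5}$$
Here integrals are over $[0,1]^D$, $\bar g$ is the true subdensity of $\hat V$ on $\{T=1\}$, and
$$\boldsymbol\epsilon=\mathbf h-\hat{\mathbf h},\qquad e(y,u)=\gamma\{\hat\gamma^{-1}(y,u),u\}-y,\qquad \xi=\bar g-\hat rf_0 .$$
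The term $B_1$ multiplies the alignment error by the *derivative* of a regression error. It is responsible for the threshold.

### 3.3 Efficient Estimation of $\Delta$

We estimate and remove the three terms in (3.5). Let $K(v,v')$ be the kernel of the $L_2([0,1]^D)$ projection $\Pi$ onto tensor-product splines of degree $\lceil s\rceil$ on a uniform grid of mesh $\delta$. Let $\mathbf 1_Z$ be the indicator vector of $Z$, and let $\mathbb P_2$ denote the average over a second independent sample. Define
$$\tilde{\boldsymbol\epsilon}(v)=\mathbb P_2\left[K(v,V)\frac{(1-T)\{\mathbf 1_Z-\hat{\mathbf h}(V)\}}{\hat f_0(V)}\right],\quad
\tilde\xi(v)=\mathbb P_2\{K(v,\hat V)\hat\omega\},\quad
\tilde\mu(v)=\mathbb P_2\{K(v,\hat V)\hat\omega\hat A\}.$$
The corrected weight, with all functions evaluated at $\hat V$, is
$$\Omega=\hat\omega\left(1-\hat{\mathbf a}^{\rm T}\partial\tilde{\boldsymbol\epsilon}-\frac{\hat\kappa\,\tilde\mu}{\hat g}\right)-(1-T)\frac{\tilde\xi}{\hat f_0}.\tag{3.6}$$
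Our estimator is
$$\hat\Delta_{\rm eff}=\sum_{i=1}^n\{T_i(Y_i-\hat Y_i)-\Omega_i\hat A_i\}\Big/\sum_{i=1}^nT_i.\tag{3.7}$$

## 4 Implementation and Asymptotic Properties

Split the data into three folds whose sizes differ by at most one. For an observation in the third fold, compute the pilots from the first fold and the corrections from the second. Rotate these roles cyclically, so that each observation enters the sum in (3.7) once. Choose $1/\delta$ to be an integer, and set
$$\delta\asymp n^{-1/(D+2)}\log n,\qquad \rho=(n^{-1}\log n)^{1/(2s+D)}.$$

**Assumption 2.** The pilots are the components of a member of $\mathcal P(s,L)$. For some constant $C$, with probability tending to one uniformly over $\mathcal P(s,L)$,
$$\|\hat{\mathbf h}-\mathbf h\|_\infty+\|\hat\gamma-\gamma\|_\infty\le C\rho^s,\qquad \|\hat f_t-f_t\|_\infty\le C\rho^{s-1}\quad(t=0,1).$$

This assumption does not restrict the model further.

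**Lemma 2.** *Under Assumption 1, there are pilots satisfying Assumption 2.*

Call an estimator $\hat\Delta$ *uniformly efficient* if, for every $x>0$,
$$\sup_{P\in\mathcal P(s,L)}P\left\{\Big|\sqrt n(\hat\Delta-\Delta)-n^{-1/2}\sum_{i=1}^n\phi_{\rm eff}(W_i)\Big|>x\right\}\to0.$$
On $\mathcal P(s,L)$, $\phi_{\rm eff}$ is uniformly bounded and $\sigma^2$ is bounded away from zero. By the Berry–Esseen theorem, such an estimator satisfies $\sqrt n(\hat\Delta-\Delta)/\sigma\to N(0,1)$ in distribution, uniformly in $P$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. If $s>(d+5)/4$, then $\hat\Delta_{\rm eff}$ is uniformly efficient, and*
$$\hat\sigma^2=\frac1{n\bar T^2}\sum_{i=1}^n\{T_i(Y_i-\hat Y_i-\hat\Delta_{\rm eff})-\hat\omega_i\hat A_i\}^2,\qquad \bar T=\frac1n\sum_{i=1}^nT_i,$$
*is uniformly consistent for $\sigma^2$. If $s>(d+3)/2$, then $\hat\Delta_{\rm alt}$ is also uniformly efficient.*

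Wald intervals based on $\hat\Delta_{\rm eff}$ and $\hat\sigma$ thus have uniformly correct asymptotic coverage. The next result shows that no estimator can be uniformly efficient with less smoothness.

**Theorem 2.** *Let $s>1$, $d\ge0$ and $k\ge2$. There are $L_0<\infty$ and $c>0$ such that the following hold for all $L\ge L_0$.*

*(a) With the infimum taken over all estimators,*
$$\liminf_{n\to\infty}\ \inf_{\hat\Delta}\ \sup_{P\in\mathcal P(s,L)}P\left\{|\hat\Delta-\Delta|\ge c\,n^{-(4s-2)/(4s+d+1)}\right\}\ge\frac14 .$$
*In particular, uniform root-$n$ consistency is impossible when $s<(d+5)/4$.*

*(b) If $s\le(d+5)/4$, no uniformly efficient estimator exists.*

*Both statements remain true when $f_0$ and $f_1$ are known and $Y_0=\gamma(Y_1,U)$ for every subject.*

Theorems 1 and 2, with Lemma 2, show that for $L\ge L_0$ the bound (3.4) is uniformly attainable exactly when $s>(d+5)/4$. We do not determine the exact minimax rate below the threshold.

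**Remark 3.** Estimating $B_1$ at mesh $\delta$ leaves a bias of order $\delta^{2s-1}$ and adds a variance of order $n^{-2}\delta^{-(d+3)}$. Both can be made negligible precisely when $s>(d+5)/4$. The remaining error, of order $\rho^{3s-2}$, becomes negligible at the same value, so no third-order correction is needed. For $d=0$ the threshold is $5/4$. It lies midway between the thresholds $1/4$ and $9/4$ that Bickel and Ritov (1988) found for the integrated squares of a density and of its derivative.

# Appendix

## A Proof of Lemma 1

Consider two causal models with the same observed law and with maps $\gamma$ and $\gamma'$. They share $\mathbf h$ and $\mathbf h^{\rm tr}$ for almost every $u$. Fix such a $u$ and suppress it. By (2.3) and continuity, the increasing homeomorphism $\psi=\gamma'\circ\gamma^{-1}$ satisfies $\mathbf h\circ\psi=\mathbf h$. We iterate $\psi$ to a fixed point, a device used for discrete instruments by Torgovitsky (2015) and D'Haultfœuille and Février (2015).

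Suppose $\psi$ is not the identity, and let $J$ be a component of the open set $\{y:\psi(y)\ne y\}$. The endpoints of $J$ are fixed, $\psi$ maps $J$ onto itself, and $\psi(y)-y$ has one sign on $J$. Hence the iterates $\psi^j(y)$ converge to the same endpoint $\bar y$ for every $y\in J$. It follows that
$$\mathbf h(y)=\lim_j\mathbf h\{\psi^j(y)\}=\mathbf h(\bar y)\qquad(y\in J).$$
If $\mathbf h$ is constant on no interval, we conclude that $\gamma=\gamma'$. Then $\Delta$ is identified by (2.3). The law of $(T,Y_0,U)$ is identified by (2.2), and so is $\pi$.

Conversely, suppose the condition fails. Then there are a nondegenerate interval $J$ with rational endpoints and a set $E$ of positive measure such that $\mathbf h(\cdot,u)$ is constant on $J$ for all $u\in E$. Take a smooth increasing diffeomorphism $\psi$ of $[0,1]$ that equals the identity outside $J$ and exceeds it in the interior of $J$. Replace $Y_0$ by $\psi(Y_0)$ for the treated subjects with $U\in E$.

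The observed law is unchanged. The conditional law of $Z$ given $(Y_0,U,T)$ is still $\mathbf h$, and the densities remain positive, so (2.1) holds. Condition (2.2) holds with $\psi\circ\gamma$ on $E$. But $\Delta$ has strictly decreased. ∎

## B Proof of Propositions 1 and 2

The observation $W$ is in one-to-one correspondence with $(T,V^*,Z)$. Subtract from an element of $\mathcal H$ its conditional mean given $(T,V^*)$, which lies in $\Lambda_1$. Given $V^*$, the variables $1$ and $\omega$ span the functions of $T$. The remainder can therefore be written as $c_Z(V^*)+\omega c'_Z(V^*)$ with $\mathbf c^{\rm T}\mathbf h=\mathbf c'^{\rm T}\mathbf h=0$.

Write $\mathbf c'=q\mathbf a+(\mathbf c'-q\mathbf a)$ with $q=\mathbf c'^{\rm T}\dot{\mathbf h}$. This splits $\omega c'_Z$ between $\Lambda_3$ and $\Lambda^\perp$. The four spaces are orthogonal by (3.2) and the identity $\sum_zc_za_zh_z=\mathbf c^{\rm T}\dot{\mathbf h}/I$.

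Now consider the submodels
$$f_t\{1+\theta b(t,\cdot)\},\qquad h_z(1+\theta c_z),\qquad \gamma+\theta q.$$
Here $b$ is smooth with mean zero, $\|\mathbf c\|_{[s]}<\infty$ with $\mathbf c^{\rm T}\mathbf h=0$, and $q$ is smooth and supported in the open cube. These directions are dense in the corresponding $L_2$ spaces. By (3.1), the score at $\theta=0$ is
$$S=b(T,V)+c_Z(V^*)+T\,q(V)\,I(V^*)A.$$
Since $T=\pi(V^*)+\{1-\pi(V^*)\}\omega$, the closed linear span of the scores is $\Lambda_1\oplus\Lambda_2\oplus\Lambda_3$. This proves Proposition 1.

Differentiating (2.3) at $\theta=0$ gives
$$\frac{d\Delta}{d\theta}=p^{-1}\mathrm E\{T(Y-Y^*-\Delta)\,b(T,V)\}-p^{-1}\mathrm E\{Tq(V)\}.$$
By (3.2), $\omega A$ is orthogonal to $b(T,V)$ and to $c_Z(V^*)$, and $\mathrm E(\omega A\cdot TqIA)=\mathrm E(Tq)$. Also, $T(Y-Y^*-\Delta)$ is orthogonal to the last two terms of $S$. Hence $d\Delta/d\theta=\mathrm E(\phi_{\rm eff}S)$.

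Because $\phi_{\rm eff}\in\Lambda_1\oplus\Lambda_3$, it is the efficient influence function. Its two terms are orthogonal and $\mathrm E(\omega^2A^2)=\mathrm E\{r(V^*)/I(V^*)\}$, which gives (3.4). ∎

## C Proof of Lemma 2

From here on, $C$ denotes a constant that may change between occurrences and does not depend on $n$ or on $P\in\mathcal P(s,L)$.

We begin with the standard sup-norm construction (cf. Stone, 1982). Partition $[0,1]^D$ into equal cubes with side of order $\rho$. In each cube and arm, regress $\mathbf 1_Z$ on the polynomials in $V$ of degree at most $\lceil s\rceil$. Estimate $f_t$ by its empirical projection on the same polynomials.

The expected count in each cube and arm is of order $n\rho^D=\rho^{-2s}\log n$. By Bernstein's inequality and a union bound, with probability tending to one uniformly, all rescaled Gram matrices have eigenvalues bounded away from zero and all stochastic errors are at most $C\rho^s$. The approximation errors are at most $C\rho^s$ for $\mathbf h$ and $\mathbf h^{\rm tr}$, and at most $C\rho^{s-1}$ for $f_t$. These initial estimates are therefore within $C\rho^s$ of the truth in the distance
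$$\|\mathbf h-\mathbf h'\|_\infty+\|\mathbf h^{\rm tr}-(\mathbf h^{\rm tr})'\|_\infty+\rho\sum_t\|f_t-f_t'\|_\infty .$$

The class $\mathcal P(s,L)$ is totally bounded in this distance. Fix a finite $\rho^s$-net in it, and take as pilot a member of the net closest to the initial estimates. The triangle inequality gives the required bounds for $\hat{\mathbf h}$ and $\hat f_t$. It also gives
$$\sup_v\big|\mathbf h\{\hat\gamma(v),u\}-\mathbf h\{\gamma(v),u\}\big|\le C\rho^s .$$

By Assumption 1, the Euclidean norm of $\dot{\mathbf h}$ is at least $1/L$, and $\dot{\mathbf h}$ has a fixed modulus of continuity. So there is $c_0>0$ such that
$$|\mathbf h(y',u)-\mathbf h(y,u)|\ge|y'-y|/(2L)\quad\text{whenever }|y'-y|\le c_0 .$$
Consequently $|\hat\gamma(y,u)-\gamma(y,u)|$ takes no value in $(2LC\rho^s,c_0]$. It is continuous in $y$ and vanishes at $y=0$. For large $n$ it is therefore at most $2LC\rho^s$ everywhere. ∎

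## D Proof of Theorem 1

It suffices to study one of the three rotations. We condition on the first fold, on the event in Assumption 2. All order symbols below are uniform over that event and over $\mathcal P(s,L)$. Since $s>1$, for large $n$ we have
$$\rho^s\le\delta\le\rho .$$
Put $R_n=\delta^{2s-1}+\rho^{3s-2}$. Each of the inequalities
$$\frac{2s-1}{D+2}>\frac12,\qquad \frac{3s-2}{2s+D}>\frac12$$
is equivalent to $s>(d+5)/4$. Under that condition, $R_n=o(n^{-1/2})$.

**Analytic facts.** We use the following standard properties of Hölder norms (see Hörmander, 1976, Appendix A). For $0<t\le s$,
$$\|qw\|_{[t]}\le C(\|q\|_{[t]}\|w\|_\infty+\|q\|_\infty\|w\|_{[t]}),\qquad \|q\|_{[t]}\le C\|q\|_\infty^{1-t/s}\|q\|_{[s]}^{t/s}.$$
Bounds on these norms are preserved by taking the reciprocal of a function bounded away from zero. They are also preserved by composition with $(y,u)\mapsto\{\hat\gamma(y,u),u\}$ or with its inverse. If $\|w\|_{[t]}\le C$, extension followed by convolution with a higher-order kernel gives a smooth $w_\rho$ with
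$$\|w-w_\rho\|_\infty\le C\rho^t,\qquad \|w_\rho\|_{[t']}\le C\rho^{t-t'}\quad\text{for each fixed }t'\ge t.$$

Write $q\in\mathcal E_t$ if $\|q\|_\infty\le C\rho^t$ and $\|q\|_{[t]}\le C$. By the facts above, $q\in\mathcal E_s$ implies $\dot q\in\mathcal E_{s-1}$, and also $\ddot q\in\mathcal E_{s-2}$ when $s>2$. Moreover,
$$q\in\mathcal E_s,\ \ \|w\|_{[t]}\le C\quad\Longrightarrow\quad qw_\rho\in\mathcal E_s,\ \ \|qw-qw_\rho\|_\infty\le C\rho^{s+t}.\tag{D.1}$$

Let $\|\cdot\|_2$ be the Lebesgue $L_2$ norm. The spline space has dimension at most $C\delta^{-D}$. The approximation and inverse inequalities for splines (Schumaker, 2007) give, for $0<t\le s$,
$$\|q-\Pi q\|_2\le C\delta^t\|q\|_{[t]},\qquad \|\partial\Pi q\|_2\le C\delta^{-1}\|q\|_2,\qquad \|\partial\Pi q-\dot q\|_2\le C\delta^{s-1}\|q\|_{[s]}.\tag{D.2}$$
Since $\Pi$ is an orthogonal projection,
$$\Big|\int F\,\Pi G-\int FG\Big|\le\|F-\Pi F\|_2\,\|G-\Pi G\|_2 .\tag{D.3}$$

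**Step 1: basic identities.** By Assumption 2, $\boldsymbol\epsilon$ and $e$ belong to $\mathcal E_s$. The function $e$ vanishes on the faces $y=0$ and $y=1$.

The functions $\bar g$ and $\hat g$ are the images of $f_1$ and $\hat f_1$ under the same change of variables. Hence they are bounded away from zero, have bounded $\|\cdot\|_{[s-1]}$ norms, and differ by $O(\rho^{s-1})$. It follows that
$$\xi=(\bar g-\hat g)+\hat r(\hat f_0-f_0)\in\mathcal E_{s-1}.$$
Also $\|\hat{\mathbf a}\|_{[s-1]}\le C$. Applying (3.2) to the pilot gives
$$\hat{\mathbf a}^{\rm T}\mathbf h=\hat{\mathbf a}^{\rm T}\boldsymbol\epsilon,\qquad \hat{\mathbf a}^{\rm T}\dot{\mathbf h}=1+\hat{\mathbf a}^{\rm T}\dot{\boldsymbol\epsilon}.\tag{D.4}$$

Given $\hat V=(y,u)$, the law of $Z$ is $\mathbf h(y,u)$ among the controls and $\mathbf h(y+e,u)$ among the treated. So, for any bounded $q$,
$$\mathrm E\{\hat\omega\, q(\hat V)\}=\int\xi q,\qquad \mathrm E\{\hat\omega\hat A\,q(\hat V)\}=\int\mu q,$$
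where
$$\mu=\mathbf w^{\rm T}\{\mathbf h(y+e,u)-\mathbf h(y,u)\}+\xi\,\hat{\mathbf a}^{\rm T}\boldsymbol\epsilon,\qquad \mathbf w=\bar g\,\hat{\mathbf a}.$$
Thus $\tilde{\boldsymbol\epsilon}$, $\tilde\xi$ and $\tilde\mu$ have means $\Pi(\boldsymbol\epsilon f_0/\hat f_0)$, $\Pi\xi$ and $\Pi\mu$.

Define $\mathcal R[\mathbf q]=\mathbf q(y+e,u)-\mathbf q(y,u)-e\,\dot{\mathbf q}(y,u)$. We have $|\mathcal R[\mathbf h]|\le C|e|^{\min(s,2)}$ and $s\min(s,2)\ge2s-1$. With (D.4), this yields
$$\|\mu-\bar ge\|_\infty\le C\rho^{2s-1}.\tag{D.5}$$
Finally, put $\boldsymbol\alpha=e\,\mathbf w_\rho$. By (D.1) and (D.5),
$$\boldsymbol\alpha\in\mathcal E_s,\qquad \|e\mathbf w-\boldsymbol\alpha\|_\infty+\|\mu\hat{\mathbf a}-\boldsymbol\alpha\|_\infty\le C\rho^{2s-1}.\tag{D.6}$$
Since $\boldsymbol\alpha$ vanishes at $y=0$ and $y=1$, integration by parts against it produces no boundary terms.

**Step 2: the quadratic expansion.** We claim that
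$$\int\mu=\int\bar ge+B_1+B_2+B_3+O(\rho^{3s-2}).\tag{D.7}$$
By (D.4), it is enough to show that $\int\mathbf w^{\rm T}\mathcal R[\mathbf h]=B_3+O(\rho^{3s-2})$.

If $s>2$, Taylor's theorem and $\|\ddot{\boldsymbol\epsilon}\|_\infty\le C\rho^{s-2}$ give
$$\mathcal R[\mathbf h]=\tfrac12e^2\,\partial^2\hat{\mathbf h}+O(\rho^{3s-2})+O(\rho^{s\min(s,3)}).$$
The claim follows because $s\min(s,3)\ge3s-2$ for $s\geq 2$.

If $1<s\le2$, then $B_3=0$ and we integrate by parts instead. Write $\mathbf h=\mathbf h_\rho+\mathbf q$, where $\mathbf q\in\mathcal E_s$ and $\|\partial^2\mathbf h_\rho\|_\infty\le C\rho^{s-2}$. Then $\mathcal R[\mathbf h_\rho]=O(\rho^{3s-2})$. By (D.6) and $\|\dot{\mathbf q}\|_\infty\le C\rho^{s-1}$,
$$\int\mathbf w^{\rm T}\mathcal R[\mathbf q]=\int_0^1\!\!\int\boldsymbol\alpha^{\rm T}\{\dot{\mathbf q}(y+\theta e,u)-\dot{\mathbf q}(y,u)\}\,dv\,d\theta+O(\rho^{3s-2}).$$
The point $y+\theta e$ lies in $[0,1]$ by convexity. The expression in braces equals
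$$\partial\{\mathbf q(y+\theta e,u)-\mathbf q(y,u)\}-\theta\,\dot e\,\dot{\mathbf q}(y+\theta e,u).$$
The second term contributes $O(\rho^s\rho^{s-1}\rho^{s-1})$. After integration by parts, the first contributes at most $C\|\dot{\boldsymbol\alpha}\|_\infty\|\dot{\mathbf q}\|_\infty\|e\|_\infty$. Both are $O(\rho^{3s-2})$, which proves (D.7).

**Step 3: the corrections.** Given the first two folds, (3.6) implies
$$\mathrm E(\Omega\hat A)=\int\mu-\tilde B_1-\tilde B_2-\tilde B_3,$$
where
$$\tilde B_1=\int\mu\,\hat{\mathbf a}^{\rm T}\partial\tilde{\boldsymbol\epsilon},\qquad \tilde B_2=\int F_2\,\tilde\xi,\qquad \tilde B_3=\int F_3\,\tilde\mu,$$
with $F_2=\hat{\mathbf a}^{\rm T}\boldsymbol\epsilon\,f_0/\hat f_0$ and $F_3=\mu\hat\kappa/\hat g$. We show that each $\tilde B_j$ has mean $B_j+O(R_n)$ and variance $o(1/n)$ with respect to the second fold.

*The term $\tilde B_1$.* Let $\boldsymbol\zeta(v')=\int\mu(v)\hat{\mathbf a}(v)\,\partial K(v,v')\,dv$, where $\partial$ acts on $v$. For every $\mathbf q\in L_2$,
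$$\int\boldsymbol\zeta^{\rm T}\mathbf q=\int\mu\,\hat{\mathbf a}^{\rm T}\partial\Pi\mathbf q=-\int\dot{\boldsymbol\alpha}^{\rm T}\Pi\mathbf q+\int(\mu\hat{\mathbf a}-\boldsymbol\alpha)^{\rm T}\partial\Pi\mathbf q.\tag{D.8}$$
By (D.2) and (D.6),
$$\|\boldsymbol\zeta\|_2\le C(\rho^{s-1}+\rho^{2s-1}/\delta)\le C\rho^{s-1}.$$
Now $\tilde B_1$ is the second-fold average of $(1-T)\boldsymbol\zeta(V)^{\rm T}\{\mathbf 1_Z-\hat{\mathbf h}(V)\}/\hat f_0(V)$. Its variance is therefore $O(\rho^{2s-2}/n)$. Since $\boldsymbol\epsilon(f_0/\hat f_0-1)=O(\rho^{2s-1})$, its mean is $\int\boldsymbol\zeta^{\rm T}\boldsymbol\epsilon+O(\rho^{3s-2})$.

Apply (D.8) with $\mathbf q=\boldsymbol\epsilon$. The last bound in (D.2) gives $\|\partial\Pi\boldsymbol\epsilon\|_2\le C\rho^{s-1}$, so the last integral in (D.8) is $O(\rho^{3s-2})$. By (D.2), (D.3) and (D.6),
$$-\int\dot{\boldsymbol\alpha}^{\rm T}\Pi\boldsymbol\epsilon=-\int\dot{\boldsymbol\alpha}^{\rm T}\boldsymbol\epsilon+O(\delta^{2s-1})=\int\boldsymbol\alpha^{\rm T}\dot{\boldsymbol\epsilon}+O(\delta^{2s-1})=B_1+O(R_n).$$

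*The term $\tilde B_2$.* This is the average of $\hat\omega\,(\Pi F_2)(\hat V)$. Its variance is $O(\rho^{2s}/n)$ and its mean is $\int F_2\,\Pi\xi$. We have $F_2=\hat{\mathbf a}^{\rm T}\boldsymbol\epsilon+O(\rho^{2s-1})$. Hence (D.1) and (D.2) give
$$\|F_2-\Pi F_2\|_2\le C(\delta^s+\rho^{2s-1}),\qquad \|\xi-\Pi\xi\|_2\le C\delta^{s-1}.$$
By (D.3), the mean is $\int F_2\,\xi+O(R_n)=B_2+O(R_n)$.

*The term $\tilde B_3$.* It vanishes unless $s>2$. In that case it is the average of $\hat\omega\hat A\,(\Pi F_3)(\hat V)$, with variance $O(\rho^{2s}/n)$ and mean $\int F_3\,\Pi\mu$. By (D.5), $F_3=e\hat\kappa+O(\rho^{2s-1})$. Since $\|\hat\kappa\|_{[s-2]}\le C$, (D.1), (D.2) and (D.5) give
$$\|F_3-\Pi F_3\|_2\le C(\delta^s+\rho^{2s-2}),\qquad \|\mu-\Pi\mu\|_2\le C(\delta^s+\rho^{2s-1}).$$
By (D.3) and (D.5), the mean is $\int F_3\,\mu+O(R_n)=B_3+O(R_n)$.

Let $M=T(Y-\hat Y)-\Omega\hat A$ and $M^0=T(Y-Y^*)-\omega A$. We have $\mathrm E\{T(Y^*-\hat Y)\}=\int\bar ge$ and $\mathrm E(\omega A)=0$. Combining these facts with (D.7),
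$$\mathrm E(M-M^0\mid\text{first two folds})=O(R_n)+o_p(n^{-1/2}).\tag{D.9}$$

**Step 4: the evaluation fold.** The functions $\hat\gamma$ and $\hat{\mathbf h}$ converge uniformly together with their first derivatives in $y$, and $\hat f_t$ converges uniformly. By equicontinuity, $\hat Y-Y^*$, $\hat\omega-\omega$ and $\hat A-A$ tend to zero uniformly. Since $\hat V$ has a bounded density,
$$\|M-M^0\|_{L_2(P)}\le o(1)+C\big(\|\partial\tilde{\boldsymbol\epsilon}\|_2+\|\tilde\xi\|_2+\|\tilde\mu\|_2\big).$$
The means of the three functions on the right have $L_2$ norm $O(\rho^{s-1})$. For the first, this follows from
$$\|\partial\Pi(\boldsymbol\epsilon f_0/\hat f_0)\|_2\le C(\rho^{s-1}+\rho^{2s-1}/\delta).$$

Expansion in an orthonormal spline basis shows that $\tilde{\boldsymbol\epsilon}$, $\tilde\xi$ and $\tilde\mu$ have integrated variance at most $C/(n\delta^D)$. By (D.2), the integrated variance of $\partial\tilde{\boldsymbol\epsilon}$ is at most $C/(n\delta^{D+2})=o(1)$. Thus $\|M-M^0\|_{L_2(P)}=o_p(1)$.

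Apply Chebyshev's inequality to the third fold, use (D.9), and add the three rotations. This gives
$$\frac1n\sum_{i=1}^n(M_i-M_i^0)=O(R_n)+o_p(n^{-1/2}).$$
Since $M^0-\Delta T=p\,\phi_{\rm eff}$ and $\bar T\to p$ in probability, $\hat\Delta_{\rm eff}$ is uniformly efficient when $s>(d+5)/4$. The terms squared in $\hat\sigma^2$ differ from $p\,\phi_{\rm eff}(W_i)$ by $o_p(1)$, uniformly in $i$. Hence $\hat\sigma^2$ is uniformly consistent.

For $\hat\Delta_{\rm alt}$, the conditional bias in (D.9) is replaced by $\int(\bar ge-\mu)$, which is $O(\rho^{2s-1})$ by (D.5). This is $o(n^{-1/2})$ when $s>(d+3)/2$, and Step 4 applies without the correction terms. ∎

## E Proof of Theorem 2

**Construction.** In this proof, $1/\delta=\lceil\tau^{-1}n^{2/(4s+D)}\rceil$, where $\tau>0$ is chosen later. Constants do not depend on $\tau$.

Partition $[0,1]^D$ into $\delta^{-D}$ cells of side $\delta$, with lower corners $v_j$. Fix a nonzero smooth function $\varphi$, compactly supported in $(0,1)^D$, with $\int\varphi=0$. Put $\varphi_1=\varphi$ and $\varphi_0=\dot\varphi$. For signs $\lambda_{tj}\in\{-1,1\}$, define
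$$\eta_t(y,u)=y+b_t(y,u),\qquad b_t(v)=\delta^s\sum_j\lambda_{tj}\,\varphi_t\{(v-v_j)/\delta\}.$$
Then $\|b_t\|_{[s]}\le C$ and $\|\dot b_t\|_\infty\le C\delta^{s-1}$. For large $n$, each $\eta_t(\cdot,u)$ is an increasing bijection that maps every grid interval onto itself. On cell $j$, its inverse depends on the signs only through $\lambda_{tj}$.

Let $T$ be Bernoulli$(1/2)$, and let $V$ be uniform and independent of $T$. Set
$$\mathrm{pr}(Z=1\mid V=v,T=t)=\tfrac14+\tfrac12\,\eta_t^{-1}(y,u),$$
and divide the remaining probability equally among the other categories. This law has the form (3.1) with $\gamma=\eta_0\circ\eta_1^{-1}$. It belongs to $\mathcal P(s,L_0)$ for some $L_0=L_0(s,d,k)$. We realize it with $Y_0=\gamma(Y_1,U)$ for every subject.

**Separation.** We have $\int b_0=0$ and $\int y\,\dot b_1=-\int b_1=0$. A change of variables then gives
$$\mathrm E\{\gamma(V)\mid T=1\}=\int(y+b_0)(1+\dot b_1)=\frac12+\delta^{2s-1+D}\Big(\int\dot\varphi^2\Big)\sum_j\lambda_{0j}\lambda_{1j}.$$
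Draw the $\lambda_{0j}$ independently and uniformly. Let $Q_+$ be the resulting law of the sample when $\lambda_{1j}=\lambda_{0j}$ for all $j$, and let $Q_-$ be the law when $\lambda_{1j}=-\lambda_{0j}$ for all $j$. Every component of $Q_\pm$ has $\Delta=\mp\Delta_n$, where
$$\Delta_n=\delta^{2s-1}\int\dot\varphi^2\ \ge\ c_1\tau^{2s-1}n^{-(4s-2)/(4s+D)}\tag{E.1}$$
for some $c_1>0$ and all large $n$.

**Distance.** For probability mass functions $F$ and $G$, write
$$H^2(F,G)=\sum(\sqrt F-\sqrt G)^2,\qquad \chi(F,G)=\sum\frac{(F-G)^2}{F+G}.$$
Then $H^2\le\chi\le2H^2$, and $H^2$ is subadditive over products.

Condition on all the $(T_i,V_i)$, whose law is the same under $Q_+$ and $Q_-$. The values of $Z$ in different cells are then independent. Suppose cell $j$ contains $N_{0j}$ controls and $N_{1j}$ treated subjects. Let $F_\pm$ be the law of the controls' values of $Z$ in this cell when $\lambda_{0j}=\pm1$. Define $G_\pm$ in the same way for the treated and $\lambda_{1j}$.

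Changing a sign changes each probability of $Z=1$ by $O(\delta^s)$, within $[1/4,3/4]$. Hence
$$\chi(F_+,F_-)\le CN_{0j}\delta^{2s},\qquad \chi(G_+,G_-)\le CN_{1j}\delta^{2s}.$$
The laws of the cell under the two mixtures are
$$Q_{+j}=\tfrac12(F_+\otimes G_++F_-\otimes G_-),\qquad Q_{-j}=\tfrac12(F_+\otimes G_-+F_-\otimes G_+).$$
Their sum and difference both factor:
$$Q_{+j}\pm Q_{-j}=\tfrac12(F_+\pm F_-)\otimes(G_+\pm G_-).$$
Therefore
$$\chi(Q_{+j},Q_{-j})=\tfrac12\,\chi(F_+,F_-)\,\chi(G_+,G_-)\le CN_{0j}N_{1j}\delta^{4s}.$$
Since $\mathrm E(N_{0j}N_{1j})\le n^2\delta^{2D}$, summing over cells and averaging over the design gives $H^2(Q_+,Q_-)\le Cn^2\delta^{4s+D}$. The total variation distance thus satisfies
$$\mathrm{TV}(Q_+,Q_-)\le C\tau^{2s+D/2}.\tag{E.2}$$

**Part (a).** Choose $\tau$ so that the right side of (E.2) is at most $1/2$. For any estimator,
$$Q_+(\hat\Delta>0)+Q_-(\hat\Delta\le0)\ge\tfrac12 .$$
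So some component of one of the mixtures gives probability at least $1/4$ to the event $|\hat\Delta-\Delta|\ge\Delta_n$. With (E.1) and $D=d+1$, this proves (a).

**Part (b).** If $s\le(d+5)/4$, then (E.1) gives $\sqrt n\,\Delta_n\ge c_1\tau^{2s-1}$ for large $n$. Suppose $\hat\Delta$ is uniformly efficient. Let $\bar\sigma<\infty$ bound $\sigma$ on $\mathcal P(s,L_0)$, and let $\Phi$ be the standard normal distribution function. Uniform asymptotic normality gives
$$\liminf_{n\to\infty}\big\{Q_-(\hat\Delta>0)-Q_+(\hat\Delta>0)\big\}\ge2\Phi(c_1\tau^{2s-1}/\bar\sigma)-1 .$$
As $\tau\to0$, the right side is of exact order $\tau^{2s-1}$. By (E.2), the left side is at most $C\tau^{2s+D/2}$. This is a contradiction for small $\tau$. ∎
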